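# Conservative Exploration with Probability One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative agent must learn an unknown Markov Decision Process (MDP) without earning much less than a baseline policy. The most direct requirement is that its realized reward always be at least a fraction $1-\alpha$ of the baseline's, and this is regarded as unattainable. The requirement compares two runs of which only one takes place, so we ask whether it can hold almost surely under *some* joint law of the two. This amounts to stochastic dominance of the whole reward process. We show that, in average reward problems, any learner can be made dominant at an additive cost in regret that does not depend on the horizon. It suffices that the baseline chain is irreducible and that its gain and a bound $H$ on its bias span are known. Neither irreducibility nor knowledge of the gain can be dropped. With $S$ states and a large worst-case diameter $\Upsilon$, the cost specific to dominance is $\Theta(HS\log\Upsilon/\alpha^2)$ if a bound on $\Upsilon$ is given, and $\widetilde\Theta(\Upsilon)$ otherwise.

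## 1 Introduction

An operator who replaces a trusted controller with a learning agent wants assurance that the change will not do much harm. Conservative exploration provides it by comparing the agent with the controller at every time. The problem was introduced for bandits (Wu et al., 2016; Kazerouni et al., 2017) and extended to reinforcement learning (RL) by Garcelon et al. (2020). Sharp rates and stricter variants are now available for finite horizon problems (Yang et al., 2022; Li et al., 2023; Xu et al., 2023). These guarantees concern expected rewards and are allowed to fail with some probability, so they say nothing about the worst runs.

Guarantees with probability one are known in more restricted settings. Du et al. (2021) obtain them in bandits, against a baseline with a known constant reward. Castellano et al. (2022) bound the number of unsafe events by a fixed budget. Yang et al. (2023) compare the agent with a prior policy driven by the same noise, under Lipschitz and stability assumptions, and their constraint can exclude the optimal policy. Haskell and Jain (2013) impose stochastic dominance constraints on steady-state rewards in a known MDP.

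Garcelon et al. (2020) do consider comparing the realized rewards of the agent and the baseline. They set this *reward-based condition* aside, because bad luck can violate it even for the optimal policy. That argument depends on how the luck of the agent is related to the luck of the baseline, and the MDP does not specify this relation. We ask a question that, to our knowledge, has not been studied:

*Can an agent have sublinear regret and satisfy the reward-based condition with probability one, for some coupling of the two runs?*

Such an agent protects every quantile and every monotone risk measure of the reward, with no failure probability. Sec. 3 formalizes the question and shows which assumptions are needed. Sec. 4 answers it positively, with an algorithm that needs no bound on mixing or hitting times. Sec. 5 gives lower bounds that match for slowly mixing problems. Garcelon et al. (2020) asked whether ergodicity and the worst-case diameter are unavoidable for their own condition. Our results settle the corresponding question for the reward-based one.

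## 2 Preliminaries

We consider an MDP with a state space $\mathcal S$ of size $S$, $A$ actions, and rewards in $[0,1]$. At step $t\ge1$ the agent acts in $s_{t-1}$, receives $r_t$ and moves to $s_t$. It may randomize and use the history. Its cumulative reward is $G_t=r_1+\dots+r_t$.

The baseline $\pi_b$ is a stationary, possibly randomized policy with transition matrix $p_b$ and mean reward $r_b$. We write $\mathbb P_y$ for the law of a baseline run started in $y$, and $B_t$ for the cumulative reward of that run.

**Assumption 1.** The baseline has constant gain $g>0$. Its bias $h$, which solves $g+h=r_b+p_bh$, has span at most $H$, where $H\ge1$. The agent knows $g$ and $H$.

**Assumption 2.** The chain $p_b$ is irreducible.

Both are weaker than the assumptions of Garcelon et al. (2020), who take $h$ as known and the MDP as ergodic. Let $\Upsilon_b\ge1$ be the largest expected hitting time between two states under $\pi_b$. It is at most the worst-case diameter $\Upsilon$, where the maximum is also taken over policies. We also use
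$$\kappa=\min_{y,z}\ \mathbb P_y(s_d=z\text{ for some }0\le d<S).$$

**Lemma 1** (App. A). Under Asm. 1, for every state $y$:

- (a) $\mathbb E_y[e^{\lambda(B_n-gn)};\,s_n=y]\le e^{4Hg\lambda^2n}$ whenever $|\lambda|\le 1/(8H)$.
- (b) $\mathbb P_y(\exists n:\ \pm(B_n-gn)\ge\xi gn+v)\le2e^{-\xi v/(4H)}$ for either sign, $\xi\in(0,1/2]$ and $v>0$.
- (c) Under Asm. 2, $\kappa\ge(S\Upsilon_b)^{-S}$.
- (d) The transitions made in the first $n\ge1$ steps form a strongly connected graph on $\mathcal S$ with probability at most $n^S\kappa$.

**Learning without constraints.** Let $g^\star$ be the optimal gain, $\Delta=g^\star-g$, and $R(T)=Tg^\star-G_T$ the regret. We use a learner $\mathfrak A$ as a black box. We say that it has *regret bound* $\rho$ if, from any initial state and with probability at least $1-\delta$, its regret after $n$ steps is at most $\rho(n)$ for all $n$. Here $\rho$ is nonnegative, nondecreasing and sublinear. UCRL2 has regret bound $O(DS\sqrt{An\log(n/\delta)})$, where $D$ is the diameter (Jaksch et al., 2010, Thm. 2). Minimax optimal learners are given by Boone and Zhang (2024) and Zamir et al. (2026).

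## 3 Conservative Exploration without Failure Probability

Fix $\alpha\in(0,1)$ and start both runs in the same state. The reward-based condition is
$$\forall t\ge0,\qquad G_t\ge(1-\alpha)B_t.\tag{1}$$

**Step-by-step couplings.** One may run the two policies independently, or feed them common random numbers. In both cases, given the joint past and the two current actions, each next state has its correct marginal law. We call such couplings *step-by-step*. Prop. 1(a) below confirms that they are incompatible with learning.

**Arbitrary couplings.** We call an agent *$\alpha$-dominant* in an MDP if (1) holds almost surely under some coupling. This is a property of the two marginal laws. Order $\mathbb R^{\mathbb N}$ coordinatewise, and call a Borel set an *up-set* if it contains every sequence lying above one of its elements. Its complement is a *down-set*. We use the following theorem (Strassen, 1965; Kamae et al., 1977, Thm. 1): random sequences $X$ and $Y$ can be coupled so that $X\le Y$ almost surely if and only if $\mathbb P(X\in\mathcal U)\le\mathbb P(Y\in\mathcal U)$ for every up-set $\mathcal U$.

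A dominant agent therefore satisfies $\mathbb E\,\phi(G)\ge\mathbb E\,\phi((1-\alpha)B)$ for every bounded increasing functional $\phi$. It meets the *condition in expectation* of Garcelon et al. (2020) at all times. The same comparison holds for all quantiles, for conditional value at risk, and for the probability of ever falling below a given curve. We make no claim about their *condition with conditional expectation*, which concerns a replay of the agent's policies.

**What must be assumed.**

**Proposition 1** (App. C). Expected regret is linear in $T$ in each of the following cases.

- (a) In a certain ergodic two-state MDP, for any agent that satisfies (1) almost surely under a step-by-step coupling.
- (b) In a certain communicating two-state MDP that satisfies Asm. 1 but not Asm. 2, for any $\alpha$-dominant agent.
- (c) In a certain two-armed bandit, for any agent that is $\alpha$-dominant for all values of the baseline mean, when $\alpha\le1/4$.

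Parts (a) and (b) hold even if the MDP is known. Part (c) contrasts with high-probability constraints, under which an unknown baseline mean can be estimated online (Wu et al., 2016).

## 4 A Dominant Algorithm

The algorithm has two versions. The *informed* version is given a bound $\overline\Upsilon\ge\Upsilon_b$, and the *agnostic* version is not. Let $\delta\le1/2$, $\eta=\alpha/4$ and $L=\log\frac{HS}{\alpha g\delta}$. For a large enough numerical constant $C$, define the *reserve*
$$x=\Big\lceil \frac{CH\,(S\log(S\overline\Upsilon)+L)}{\alpha}\Big\rceil\ \text{(informed)},\qquad x=\Big\lceil \frac{CHSL}{\alpha^2g}\Big\rceil\ \text{(agnostic)}.$$
Define also a width, a floor and a surplus:
$$w(t)=x+\eta gt,\qquad \ell(t)=gt-2w(t),\qquad W_t=G_t-(1-\eta)gt.$$

> **Algorithm 1.**
> 1. *Save.* Follow $\pi_b$ until the reward collected reaches $4x/\alpha$. Then reset the clock and $G$ to zero.
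> 2. *Toss a coin.* With probability $\delta$, follow $\pi_b$ forever.
> 3. *Survey (agnostic version only).* Follow $\pi_b$ until the transitions seen since the reset form a strongly connected graph on $\mathcal S$.
> 4. *Learn.* For $j=1,2,\dots$: follow $\pi_b$ until $W_t\ge2^jx$, then run a fresh copy of $\mathfrak A$ until $W_t<0$.
>
> *Give up.* Let $\tau$ be the first time after the reset at which $G_t<\ell(t)$. From $\tau$ on, follow $\pi_b$ forever.

A step controlled by $\mathfrak A$ is called *exploratory*. Saving before exploring goes back to Wu et al. (2016), and monitoring the realized reward is the approach of Du et al. (2021). These devices do not give dominance by themselves, because an agent that gives up may do so in a bad state.

The coin protects the upper tail, and something of this kind is necessary. Suppose that the baseline pays Bernoulli$(1/2)$ rewards, another arm pays $0.6$ surely, and $\alpha<0.4$. A dominant agent must reach $(1-\alpha)t$ with probability at least $2^{-t}$. So it must sometimes stay with the baseline for a linear number of steps.

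### 4.1 Dominance

**Theorem 1.** Under Asm. 1 and for any $\mathfrak A$, the agnostic version of Alg. 1 is $\alpha$-dominant in every MDP. The informed version is $\alpha$-dominant whenever $\Upsilon_b\le\overline\Upsilon$.

The parameter $\delta$ does not appear in this guarantee. The proof uses the quantities
$$q_k=2\sum_{t\ge0}(t+1)^ke^{-\eta w(t)/(4H)},\qquad \theta=\sum_{n\ge x}(2n+2)^Se^{-\eta^2gn/(64H)}.$$
We have $\sum_{t\ge0}(t+1)^ke^{-at}\le k!\,(1+1/a)^{k+1}$ for $a>0$. For $\theta$, apply this after extracting the factor $e^{-\eta^2gx/(128H)}$. Together with Lem. 1(c), this shows that a large enough $C$ gives
$$\begin{aligned}
&\text{both versions:}&& x\ge2S,\quad 2e^{-\eta x/(8H)}\le\delta;\\
&\text{informed:}&& q_0\le\delta\kappa/4;\\
&\text{agnostic:}&& q_S\le\delta/4,\quad\theta\le\delta,\quad\eta gx\ge2.
\end{aligned}\tag{2}$$

Couple the two runs identically until the reset. The slack accumulated by then is at least $4x$. From now on, measure time and rewards from the reset, and fix the state $y$ at that moment. Put
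$$(\Psi B)_t=(1-\alpha)B_t-4x.$$
It suffices to couple $G$ and $B$ so that $G\ge\Psi B$. We write $\mathbb Q$ for the law of the agent and $\mathbb P=\mathbb P_y$. If $\kappa=0$, the survey never ends by Lem. 1(d) and the agent is the baseline, so we assume $\kappa>0$.

The *corridor* is the region $|B_t-gt|\le w(t)$. By Lem. 1(b), the baseline leaves it through a given side with probability at most $q_0$, so it stays inside forever with probability at least $1/2$. Since $\alpha=4\eta$ and $x\ge2S$,
$$(1-\alpha)\big(gt+w(t)\big)-4x\le\ell(t)-2S.\tag{3}$$

**Step 1: The baseline can imitate any continuation.** For $t\ge1$ and a cumulative reward sequence $Z$, define $\Lambda_tZ$ by
$$(\Lambda_tZ)_u=\begin{cases}\ell(u),&u<t,\\ \ell(t)-S+Z_{u-t},&u\ge t.\end{cases}$$

**Lemma 2.** For every $t\ge1$, state $z$, down-set $\mathcal D$ and up-set $\mathcal U$,
$$\mathbb P_z(\Lambda_tB\in\mathcal D)\le\tfrac2\kappa\,\mathbb P(\Psi B\in\mathcal D),\qquad \mathbb P_z(\Lambda_tB\in\mathcal U)\le\tfrac2\kappa\,\mathbb P(B\in\mathcal U).$$

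*Proof.* With probability at least $\kappa/2$, the baseline stays in the corridor through time $t$ and then visits $z$, first at a time $t+d$ with $0\le d<S$. Given this event, its subsequent cumulative reward $Z$ has the law of $B$ under $\mathbb P_z$. For $u\ge t$ we have $B_{u+d}=B_{t+d}+Z_{u-t}$, and hence
$$B_t+Z_{u-t}-S\le B_u\le B_t+Z_{u-t}+S.$$
With (3), this gives $\Psi B\le\Lambda_tZ\le B$ on the event. Both claims follow. ∎

**Step 2: Giving up is rare compared with $\kappa$.** Let $X$ be the event that some step is exploratory.

**Lemma 3.** The informed version has $\mathbb Q(\tau<\infty)\le q_0$. The agnostic version has $\mathbb Q(\tau<\infty,X)\le\kappa q_S$.

*Proof.* Suppose that $\tau<\infty$, and let $t\le\tau$ be the last exploratory step, with $t=0$ if there is none. Exploratory steps start from a nonnegative surplus, so $W_t\ge-1$. The next $n=\tau-t$ steps follow $\pi_b$, and
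$$G_\tau-G_t-gn<-2w(\tau)+\eta gt+1\le-\eta gn-w(t).$$
Fix $t$ and condition on the history through $t$. By Lem. 1(b), such a deviation occurs before the next exploratory step with probability at most $2e^{-\eta w(t)/(4H)}$. Summing over $t$ proves the first claim. In the agnostic version, step $t\ge1$ is exploratory only if the survey has ended. By Lem. 1(d) this has probability at most $t^S\kappa$, which proves the second. ∎

The agnostic agent never estimates $\kappa$. A chain with tiny $\kappa$ may pass the survey by luck, but the probability of this luck carries the factor $\kappa$ that Lem. 2 requires.

**Step 3: The baseline dominates itself with room to spare.** We still have to handle runs that never explore, and runs on which the baseline is lucky, without any control of $\kappa$. Let $E$ be the event that the baseline leaves the corridor.

**Lemma 4** (App. A). With the agnostic reserve, for every down-set $\mathcal D$ and up-set $\mathcal U$,
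$$\mathbb P(B\in\mathcal D,E)\le\theta\,\mathbb P(\Psi B\in\mathcal D),\qquad \mathbb P(\Psi B\in\mathcal U,E)\le\theta\,\mathbb P(B\in\mathcal U).$$

The proof erases the loops of one atypical block of the run. This makes the run much more likely and changes its rewards by less than the available slack.

**Proof of Theorem 1.** Fix an up-set $\mathcal U$ with complement $\mathcal D$. We must show that $\mathbb P(\Psi B\in\mathcal U)\le\mathbb Q(G\in\mathcal U)$. We distinguish two cases according to whether $\mathcal U$ contains the sequence $\ell$.

*Case $\ell\in\mathcal U$.* Every sequence in $\mathcal D$ falls below $\ell$ at some time, so $G\in\mathcal D$ implies $\tau<\infty$. Suppose that $\tau=t$ and $s_t=z$. The subsequent cumulative reward $Z$ is that of a baseline run from $z$. Also $G_t\ge\ell(t-1)\ge\ell(t)-1$, so $G\ge\Lambda_tZ$. By Lem. 2, for any event $F$ determined by the history up to $\tau$,
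$$\mathbb Q(G\in\mathcal D,F)\le\tfrac2\kappa\,\mathbb Q(\tau<\infty,F)\;\mathbb P(\Psi B\in\mathcal D).\tag{4}$$

For the informed version, take $F$ to be the whole space. Then Lem. 3 and (2) give $\mathbb Q(G\in\mathcal D)\le\mathbb P(\Psi B\in\mathcal D)$, as required.

For the agnostic version, take $F=X$, which bounds the left side of (4) by $\frac\delta2\mathbb P(\Psi B\in\mathcal D)$. Outside $X$ the agent always follows $\pi_b$. Since $B\in\mathcal D$ implies $E$, Lem. 4 gives
$$\mathbb Q(G\in\mathcal D,X^c)\le\mathbb P(B\in\mathcal D)\le\delta\,\mathbb P(\Psi B\in\mathcal D).$$
The two bounds add up to at most $\mathbb P(\Psi B\in\mathcal D)$.

*Case $\ell\notin\mathcal U$.* Every sequence in $\mathcal U$ exceeds $\ell$ at some time. By (3), $\Psi B\in\mathcal U$ implies that $B$ leaves the corridor through the top. The coin gives $\mathbb Q(G\in\mathcal U)\ge\delta\,\mathbb P(B\in\mathcal U)$, so it suffices to prove
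$$\mathbb P(\Psi B\in\mathcal U)\le\delta\,\mathbb P(B\in\mathcal U).$$

For the agnostic version, this follows from Lem. 4 and (2). For the informed version, let $t$ be the first time that $B_t>gt+w(t)$, and let $Z$ be the subsequent cumulative reward. The overshoot is at most one, so (3) gives $\Psi B\le\Lambda_tZ$. Summing Lem. 2 over $t$ and the state $s_t$ gives $\mathbb P(\Psi B\in\mathcal U)\le\frac{2q_0}\kappa\mathbb P(B\in\mathcal U)$, and (2) completes the proof. ∎

### 4.2 Regret Guarantees

Suppose that $\mathfrak A$ has regret bound $\rho$. The amount needed to pay for its exploration is measured by
$$b=\sup_{n\ge0}\big\{\rho(n)-(\Delta+\eta g)n/2\big\}.$$
Let $J$ be the least $j\ge1$ with $2^jx\ge b$. The algorithm knows none of $\rho$, $\Delta$ and $b$.

**Theorem 2** (App. B). Under Asm. 1 and 2, with probability at least $1-(2J+3)\delta$, Alg. 1 takes $O(N)$ non-exploratory steps in total and satisfies
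$$\forall T,\qquad R(T)\le\rho(T)+2Jb+O\big((\Delta+\alpha g)N\big),$$
where
$$N=\frac b{\alpha g}+\begin{cases}\dfrac{H\,(S\log(S\overline\Upsilon)+L)}{\alpha^2g}&\text{(informed)},\\[2ex] \Upsilon_b\log\dfrac S\delta+\dfrac{HSL}{\alpha^3g^2}&\text{(agnostic)}.\end{cases}$$

The only term that depends on $T$ is the regret bound of the black box, with the same constant. For UCRL2, $b=\widetilde O(D^2S^2A/(\Delta+\alpha g))$. The term $b/(\alpha g)$ has the form familiar from high-probability constraints (Yang et al., 2022), and the rest of $N$ is the cost of dominance. For comparison, the bound of Garcelon et al. (2020) on the number of baseline steps, under their condition, grows as $(D+\Upsilon)\sqrt{SAT}/(\alpha g)$. Taking $\delta=1/T$ bounds the expected regret at horizon $T$.

## 5 Lower Bounds

**Theorem 3** (App. C). There are numerical constants $c,C'>0$ such that the following hold.

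(a) Let $S\ge3$, $H\ge1$, $\alpha\le1/16$ and $\Upsilon\ge(HS/\alpha)^{C'}$. There are two ergodic MDPs with $S$ states, two actions and worst-case diameter at most $\Upsilon$. They have the same baseline process, with $g=1/2$ and bias span at most $H$. Any agent that is $\alpha$-dominant in the first satisfies, in the second,
$$\Pr\big(R(T)\ge T/4\ \text{ for all }\ T\le cHS\log\Upsilon/\alpha^2\big)\ge1/2.$$

(b) Let $\alpha\in(0,1)$. Suppose that an agent is $\alpha$-dominant in every ergodic three-state MDP whose baseline has $g=1/2$ and bias span at most $1$. For every $\Upsilon\ge12$, there is such an MDP with worst-case diameter at most $\Upsilon$ in which
$$\Pr\big(R(T)\ge T/4\ \text{ for all }\ T\le\Upsilon/12\big)\ge1/2.$$

In the MDPs where this regret is incurred, the optimal bias span is at most $S$, so unconstrained learning does not get harder with $\Upsilon$, $H$ or $1/\alpha$. For fixed $\delta$ and $\overline\Upsilon=\Upsilon$, part (a) matches the informed cost of dominance up to a constant. Part (b) matches the agnostic term $\Upsilon_b\log(S/\delta)$ up to the logarithm. A bound on the hitting times thus reduces the dependence on $\Upsilon$ from linear to logarithmic.

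## 6 Conclusion

The reward-based condition can be met with probability one while learning, provided that the coupling may look ahead. This gives a distributional guarantee with no failure probability, at a cost in regret that does not grow with the horizon. An irreducible baseline with known gain and bias span bound suffices, and neither irreducibility nor knowledge of the gain can be dropped.

Our lower bounds match only for constant baseline gain and gap, and for $\Upsilon$ at least a polynomial in $HS/\alpha$. We have not determined the best dependence on $\alpha$ for rapidly mixing baselines. In particular, we do not know whether the $\alpha^{-3}$ term of the agnostic version is necessary.

## References

- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.
- A. Castellano, H. Min, J. Bazerque and E. Mallada. Reinforcement learning with almost sure constraints. L4DC, 2022.
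- Y. Du, S. Wang and L. Huang. A one-size-fits-all solution to conservative bandit problems. AAAI, 2021.
- L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric and M. Pirotta. Conservative exploration in reinforcement learning. AISTATS, 2020.
- W. Haskell and R. Jain. Stochastic dominance-constrained Markov decision processes. SIAM J. Control Optim., 2013.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- T. Kamae, U. Krengel and G. O'Brien. Stochastic inequalities on partially ordered spaces. Ann. Probab., 1977.
- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy. Conservative contextual linear bandits. NeurIPS, 2017.
- G. Lawler and V. Limic. *Random Walk: A Modern Introduction.* Cambridge University Press, 2010.
- D. Li, R. Huang, C. Shen and J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. ICML, 2023.
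- V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. ICML, 2016.
- W. Xu, J. Y. Ma, K. Xu, H. Bastani and O. Bastani. Uniformly conservative exploration in reinforcement learning. AISTATS, 2023.
- J. Yang, P. Li, T. Li, A. Wierman and S. Ren. Anytime-competitive reinforcement learning with policy prior. NeurIPS, 2023.
- Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang and S. Du. A reduction-based framework for conservative bandits and reinforcement learning. ICLR, 2022.
- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

## A Properties of the Baseline Chain

**Proof of Lemma 1.** *Parts (a) and (b).* Shift $h$ into $[0,H]$. For $|\lambda|\le1/(8H)$, put $a=\lambda+4H\lambda^2$, $\beta=\lambda+\lambda^2$ and $f=1+ah$. Then $|a|\le\frac32|\lambda|$, $|\beta|\le\frac98|\lambda|$ and $\frac{13}{16}\le f\le\frac{19}{16}$.

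Consider one baseline step from $s$, with reward $r$ and next state $s'$. By convexity, $e^{\lambda r}\le1+\beta r$. Using $p_bh=h+g-r_b$,
$$\mathbb E[e^{\lambda r}f(s')]\le f(s)+ag+\big(\beta-a+|a\beta|H\big)r_b(s)\le f(s)+ag\le f(s)e^{ag}.$$
The second inequality uses $\beta-a\le-3H\lambda^2$, and the third uses $af(s)\ge a$. Hence
$$f(s_n)\exp\big(\lambda(B_n-gn)-4Hg\lambda^2n\big)$$
is a positive supermartingale. Restricting its expectation to $\{s_n=y\}$ gives (a). Ville's maximal inequality with $\lambda=\pm\xi/(4H)$ gives (b).

*Part (c).* Call an edge *heavy* if its probability is at least $1/(S\Upsilon_b)$. Suppose that $z$ lies outside the set reachable from $y$ by heavy edges. Each step leaves this set with probability less than $1/\Upsilon_b$, so the expected hitting time of $z$ exceeds $\Upsilon_b$, a contradiction. Thus some simple path of heavy edges joins $y$ to $z$, and it has fewer than $S$ edges.

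*Part (d).* We may assume $\kappa<1$. Let $y'\ne z$ attain the minimum defining $\kappa$. A strongly connected graph contains a simple path $\gamma$ from $y'$ to $z$. Let $p_b(\gamma)$ be the product of its transition probabilities.

There are at most $n^S$ ways to assign distinct times to the edges of $\gamma$. By the Markov property, each assignment is realized with probability at most $p_b(\gamma)$. Finally $\sum_\gamma p_b(\gamma)\le\kappa$, because distinct simple paths from $y'$ to $z$ are disjoint events on which $z$ is hit in fewer than $S$ steps. ∎

**Proof of Lemma 4.** Cut time into consecutive blocks of lengths $n_j=x+j$, for $j\ge0$, and let $t_j$ be the time at which block $j$ starts. Since $t_j\ge jx$ and $\eta gx\ge2$, we have $n_j\le x+\eta gt_j/2$.

Call block $j$ *deviant* if its reward differs from $gn_j$ by more than $\eta gn_j/2$. If no earlier block is deviant, every time $t$ in block $j$ satisfies
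$$|B_t-gt|\le\eta gt_j/2+n_j\le w(t).$$
So on $E$ there is a first deviant block, say $j$.

*Erasing loops.* We apply the standard loop-erasure decomposition (see Lawler and Limic, 2010) to this block. Delete the steps up to the last visit, within the block, to its initial state. Keep the next step, and repeat from the new state. This keeps at most $S-1$ steps. The deleted steps form loops, each of which starts and ends in the same state. What remains is a trajectory from $y$, and we let $B'$ be its cumulative reward.

We have $B'_u=B_u$ for $u\le t_j$. For $u>t_j$, at most $n_j$ rewards have been deleted, and $B_{t_j}\ge gt_j/2$. Therefore
$$|B'_u-B_u|\le n_j\le x+\eta B_{t_j}\le x+\eta\min\{B_u,B'_u\}.$$
It follows that $B'\ge\Psi B$ and $B\ge\Psi B'$. On $E$, then, $B\in\mathcal D$ implies $\Psi B'\in\mathcal D$, and $\Psi B\in\mathcal U$ implies $B'\in\mathcal U$. It remains to prove, for every Borel set $\mathcal V$, that
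$$\mathbb P(E,\ B'\in\mathcal V)\le\theta\,\mathbb P(B\in\mathcal V).\tag{5}$$

*Weight of the erased loops.* Fix $j$, write $n=n_j$, and fix the positions $I$ of the kept steps and the sign of the deviation. Consider the event that the stretches of the block separated by $I$ are loops, and that the sum of $r_t-g$ over them, multiplied by the chosen sign, is at least $\eta gn/2-S$. It contains the part of $E$ with these values of $j$, $I$ and the sign.

By the Markov property, the law of trajectories with these loops factorizes. One factor is the baseline law of the shortened trajectory. In addition, each loop of length $k$ at a state $v$ contributes $\mathbb P_v$ restricted to $\{s_k=v\}$.

Bound the indicator of the deviation by an exponential with $\lambda=\pm\eta/(16H)$, and integrate out each loop using Lem. 1(a). The probability that the event holds and the shortened reward sequence lies in $\mathcal V$ is at most $\mathbb P(B\in\mathcal V)$ times
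$$e^{-|\lambda|(\eta gn/2-S)+4Hg\lambda^2n}\le2^Se^{-\eta^2gn/(64H)}.$$
There are at most $2(n+1)^{S-1}\le(n+1)^S$ choices of $I$ and the sign. Summing over these and over $n\ge x$ proves (5). ∎

## B Regret Bound for Algorithm 1

**Proof of Theorem 2.** Call *stretch* $j$ the period of baseline steps between the end of run $j-1$ of $\mathfrak A$ and the start of run $j$. Stretch $1$ starts at the reset and includes the survey. Consider the following events.

1. The coin does not stop the algorithm. This fails with probability $\delta$.
2. In the saving phase and in each of the first $J$ stretches, the reward after $n$ steps is at least $(1-\eta/2)gn-x$ for all $n$. By Lem. 1(b) and (2), each of these $J+1$ statements fails with probability at most $\delta$.
3. Each of the first $J$ runs obeys its regret bound. Each fails with probability at most $\delta$.
4. In the agnostic version, the survey lasts at most $2m$ steps, where $m=\lceil2\Upsilon_b\rceil\lceil\log_2(2S/\delta)\rceil$.

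For the last event, Markov's inequality shows that a given state is missed during $m$ steps with probability at most $\delta/(2S)$. With probability at least $1-\delta$, the chain therefore visits all states within $m$ steps and revisits its initial state within the next $m$. The resulting closed walk makes the graph strongly connected.

All the events hold with probability at least $1-(2J+3)\delta$, and we now assume that they do.

*Runs.* After $n$ steps of run $j\le J$,
$$W\ge2^jx+(\Delta+\eta g)n-\rho(n)\ge2^jx+(\Delta+\eta g)n/2-b.$$
So some run with index at most $J$ never ends. Each earlier run lasts at most $2b/(\Delta+\eta g)$ steps.

*Stretches.* Each stretch starts with $W\ge-1$, and after $n$ steps it has $W\ge\eta gn/2-x-1$. In particular $W\ge-x-1$ at all times, so the algorithm never gives up. Apart from waiting for the survey, stretch $j$ lasts $O(2^jx/(\alpha g))$ steps. The saving phase lasts $O(x/(\alpha g))$ steps. Since $2^Jx\le2(x+b)$, there are $O(N)$ non-exploratory steps in total.

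*Regret.* Return to the original clock. The final run starts at a time
$$T_0\le O(N)+\frac{2Jb}{\Delta+\eta g}.$$
The bounds above give $G_T\ge(1-\eta)gT-2x-1$ for all $T$. For $T\le T_0$, it follows that $R(T)\le(\Delta+\eta g)T_0+2x+1$. The final run adds at most $\rho(T)$. The claim follows because $x=O(\alpha gN)$. ∎

## C Proofs of the Lower Bounds

**Proof of Proposition 1.** For (a) and (b), take two states $z$ and $o$, starting in $z$.

- In $z$, action 1 pays $1/2$ and moves to $o$ with probability $\varepsilon$. Action 2 pays $1$ and moves to $o$ with probability $1/10$.
- In $o$, both actions pay $0$ and return to $z$ with probability $1/2$.

The baseline plays action 1, and $g^\star=5/6$.

*(a)* Let $\varepsilon=1/20$. Suppose that the agent plays action 2 while both runs are in $z$. With conditional probability at least $1/10-\varepsilon$, the agent moves to $o$ and the baseline does not. This situation persists at each step with conditional probability at least $1/2-\varepsilon$. So it lasts arbitrarily long with positive probability, which violates (1).

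Hence the agent collects reward $1$ only while the baseline run is in $o$. At each time this has probability at most $2\varepsilon$, so $\mathbb E\,G_T\le0.55\,T$.

*(b)* Let $\varepsilon=0$, so that $B_t=t/2$ surely. Any use of action 2 in $z$ is followed, with positive probability, by an arbitrarily long period without reward. A dominant agent therefore never uses it.

*(c)* We use a change of measure on the tails, in the spirit of Fan and Glynn (2021). The baseline arm pays Bernoulli$(\mu)$ rewards and the other arm pays $1/2$. Let $F$ be the event that the baseline arm is played at most $T/10$ times in $T$ steps. On $F$ we have $G_T\le0.55\,T$. Writing $\mathbb Q_\mu$ for the law of the agent, for $\varepsilon\le1/2$,
$$\varepsilon^{T/10}\,\mathbb Q_{1/4}(F)\le\mathbb Q_{1-\varepsilon}(F)\le\Pr\big(\mathrm{Bin}(T,1-\varepsilon)\le\tfrac{11}{15}T\big)\le2^T\varepsilon^{4T/15}.$$
The first inequality bounds the likelihood ratio, and the second is dominance with $\alpha\le1/4$. Letting $\varepsilon\to0$ gives $\mathbb Q_{1/4}(F)=0$. The expected regret at $\mu=1/4$ is thus at least $T/40$. ∎

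**Proof of Theorem 3.** Let $k=S-2$ and $\varepsilon=2S/\Upsilon$. The states are $z_1,\dots,z_k$ and two *noisy* states $+$ and $-$. The run starts in $z_1$.

- In $z_i$ the reward is $1/2$. Action 1 advances with probability $\varepsilon$ and otherwise stays. Action 2 advances surely. Advancing leads from $z_i$ to $z_{i+1}$, and from $z_k$ to a uniformly drawn sign.
- In a noisy state, either action returns to $z_1$ with probability $\varepsilon$. Otherwise the sign is redrawn uniformly with probability $1/H$, and is kept with the remaining probability.
- In the MDP $M^0$, both actions pay $1$ in $+$ and $0$ in $-$. The MDP $M^1$ differs only in that action 2 pays $1$ in both.

The baseline plays action 1 and has gain $1/2$. Its bias is $0$ at each $z_i$ and $\pm\frac12\big(1-(1-\varepsilon)(1-1/H)\big)^{-1}$ at $\pm$, so its span is at most $H$.

Under any policy, a full cycle takes at most $(k+1)/\varepsilon$ steps in expectation. It visits every $z_i$, and visits a given sign with probability at least $1/2$. Both MDPs are therefore ergodic, with worst-case diameter at most $\Upsilon$.

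In $M^1$, action 2 is optimal everywhere. This gives $g^\star=\frac{1+k\varepsilon/2}{1+k\varepsilon}\ge\frac34$ and an optimal bias span of at most $k/2$.

Let $\sigma$ be the first time the agent is in a noisy state. It has the same law in both MDPs. In $M^1$, $R(T)\ge T/4$ for all $T\le\sigma$, so it suffices to show that $\sigma$ is large.

The baseline earns exactly $1/2$ per step until it has advanced $k$ times. Dominance in $M^0$ thus implies, for every $n$,
$$\mathbb Q\big(\exists u\le n:\ G_u<(1-\alpha)u/2\big)\le(n\varepsilon)^k.\tag{6}$$

*(a)* Let $m=\lfloor Hk\log(1/\varepsilon)/(1024\alpha^2)\rfloor$. For large enough $C'$ we have
$$H/\alpha^2\le m\le\varepsilon^{-1/2}/2,\qquad\varepsilon\le2^{-16},\qquad m\ge cHS\log\Upsilon/\alpha^2.$$

Generate the signs after time $\sigma$ independently of the decisions to return to $z_1$. Let $Y$ be the sum of the first $m$ signs, counted as $\pm1/2$. Consider the tilted law under which each drawn sign is negative with probability $1/2+4\alpha$.

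Under this law, $Y$ has mean $-4\alpha m$. Correlations decay as $(1-1/H)^{|i-j|}$, so its variance is at most $mH/2$. By Chebyshev's inequality, the event $F=\{Y\le-2\alpha m\}$ has tilted probability at least $1/2$.

The expected number of draws is at most $1+m/H$. The relative entropy of the tilted law with respect to the true one is therefore at most $64\alpha^2(1+m/H)\le128\alpha^2m/H$. Data processing gives $\frac12\log(1/\Pr(F))-\log2\le128\alpha^2m/H$, and hence
$$\Pr(F)\ge\tfrac14e^{-256\alpha^2m/H}\ge\tfrac14\varepsilon^{k/4}.$$

With probability at least $1/2$, independently of $F$, there is no return to $z_1$ during these $m$ steps. If both events occur and $\sigma\le m$, then at time $u=\sigma+m\le2m$ the reward in $M^0$ satisfies
$$G_u\le u/2-2\alpha m<(1-\alpha)u/2.$$
By (6), $\frac18\varepsilon^{k/4}\,\mathbb Q(\sigma\le m)\le(2m\varepsilon)^k\le\varepsilon^{k/2}$. Thus $\mathbb Q(\sigma\le m)\le8\varepsilon^{k/4}\le1/2$.

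*(b)* Take $S=3$ and $H=1$. The agent is now dominant in $M^0$ for every $\varepsilon\in(0,1/2]$. Let $a_t$ be the probability that it first chooses action 2 at step $t$, when all its observations are the state $z_1$ and the reward $1/2$. This number does not depend on $\varepsilon$.

After that choice, the agent earns nothing for $n$ steps with probability at least $4^{-n}$. Choose $n$ so that $t<(1-\alpha)(t+n)$. Then (6) gives
$$a_t(1-\varepsilon)^{t-1}4^{-n}\le(t+n)\varepsilon.$$
Letting $\varepsilon\to0$ shows that $a_t=0$ for every $t$. So the agent plays action 1 until time $\sigma$. With $\varepsilon=6/\Upsilon$, we obtain $\mathbb Q(\sigma\le\Upsilon/12)\le1/2$. ∎
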